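# The Sharp Price of Unequal Gaps in Small-Gap Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2024) proposes to escape the impossibility results of fixed-budget best-arm identification (BAI) by confining all gaps to a small interval $[\Delta,\rho\Delta]$. We determine how far this restriction can go. For many arms, we compute the smallest factor by which an algorithm must fall short of the Glynn–Juneja oracle exponent on this class. The factor converges to the capacity of an interval for the kernel $4uv/(u+v)^2$. The limit has a closed form for moderate $\rho$ and equals $\frac14\log\rho+O(1)$ in general. We also find the next term when $\rho$ is near one, which gives a sharp threshold. With $K$ arms from a common family, the oracle can be matched on the whole class exactly up to $\rho=1+(4+o(1))K^{-1/2}$ if $\Delta$ is unknown, and up to $\rho=1+(4+o(1))K^{-1/4}$ if it is known. The lower bounds hold for all algorithms, and a four-stage design attains them. Arms may have different variance functions.

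**Keywords:** best-arm identification, Neyman allocation, small-gap regime, price of adaptation

## 1. Introduction

In fixed-budget BAI, an experimenter divides $T$ observations among $K$ arms and then names the arm believed to have the largest mean. The usual benchmark is the oracle of Glynn and Juneja (2004), which knows the instance and chooses the best fixed sampling proportions.

Kato (2024) studies the *small-gap regime*, in which all gaps lie between two small numbers, and presents it as a way around the known impossibility of matching this benchmark. His Generalized Neyman Allocation (GNA) is the oracle's allocation when all gaps are small and equal. We ask what can be achieved when the gaps differ by a factor of up to $\rho$.

The rest of this section gives the setting, earlier work and our results. Section 2 states the lower bound, Section 3 the algorithm, and Section 4 the matching upper bound. Section 5 treats Bernoulli outcomes. Proofs are in the appendices.

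### 1.1 Problem Setting

An instance is a vector of means $\mu=(\mu_a)_{a\in[K]}$ with a unique best arm $a^\star$. Its gaps are $\Delta_b=\mu_{a^\star}-\mu_b$ for $b\ne a^\star$.

An algorithm $\pi$ knows $T$. In each round it chooses an arm based on the past and observes an independent outcome of that arm. At the end it returns $\hat a_T$. Its error exponent is

$$E_\pi(\mu)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\mu(\hat a_T\ne a^\star).$$

Let $d_a(x,y)$ be the Kullback–Leibler divergence between the laws of arm $a$ with means $x$ and $y$. The oracle exponent is

$$\Gamma(\mu)=\max_{w}\min_{b\ne a^\star}\min_{y\in[\mu_b,\mu_{a^\star}]}\big\{w_{a^\star}d_{a^\star}(y,\mu_{a^\star})+w_bd_b(y,\mu_b)\big\},$$

where $w$ ranges over probability vectors. The *price* of $\pi$ on a class is the supremum of $\Gamma/E_\pi$ over that class.

### 1.2 Background and Related Work

For two Gaussian arms with known variances, the Neyman allocation has price one (Kaufmann et al., 2016). For $K$ arms with unrestricted gaps, the best price has order $\log K$ (Audibert et al., 2010; Carpentier and Locatelli, 2016; Ariu et al., 2021; Degenne, 2023).

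Goldberger (2026) proves the lower bound $1+\frac18\log K$ for every $K\ge3$ and every natural exponential family. His instances can have arbitrarily small gaps, so smallness alone does not remove the obstruction. All these logarithmic lower bounds use unbounded gap ratios.

Komiyama et al. (2022) describe minimax exponents through games. Komiyama et al. (2025) attain them up to constant factors. Khair and Komiyama (2026) optimize the schedule of successive rejects for unrestricted gaps. Li and Wan (2026) show that simply tracking the oracle's proportions can give exponent zero.

For small equal gaps, $\Gamma$ is asymptotic to $\Delta^2V(a^\star)$, where

$$V(a)=\frac1{2\big(\sigma_a+(\sum_{b\ne a}\sigma_b^2)^{1/2}\big)^2}$$

is Kato's constant. His Theorem 2.3 states that no consistent algorithm exceeds $\min_aV(a)$ in the worst case. That statement is too strong. For three unit-variance Gaussian arms, the elimination bound of Imbens et al. (2025), with batch weights $9/11$ and $2/11$, gives the constant $1/11>1/(6+4\sqrt2)=V(a)$. We therefore use the oracle only as a benchmark, and prices below one are possible. Our proofs do not use Kato's theorems.

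With equal variances and optimized weights, the bound of Imbens et al. also shows that the oracle can be matched for $\rho-1\le(1-o(1))K^{-1/2}$. We know of no earlier converse for this threshold, and no earlier evaluation of the price as a function of $\rho$.

### 1.3 Contributions of This Study

1. We prove a lower bound on the price for all algorithms (Theorem 2.3).
2. We construct an algorithm that attains it (Theorem 4.3).
3. We locate the gap ratio at which the oracle stops being attainable (Corollary 4.5).
4. We show that following the GNA has price at least $\rho^2-O(K^{-1/2})$, whereas the optimal price is logarithmic in $\rho$ (Proposition 4.6).

## 2. Worst-case Lower Bound

### 2.1 Distribution Class

Let $\Theta$ be a compact interval with nonempty interior. Each arm $a$ has its own known natural exponential family, whose open mean domain contains $\Theta$. Its variance function is $\sigma_a^2(\cdot)$. These are the regular models in which the Fisher information is the inverse variance, as Kato assumes. We use two standard facts.

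- **(F1)** As $x-\theta\to0$ and $y-\theta\to0$, we have $d_a(x,y)=(1+o(1))(x-y)^2/(2\sigma_a^2(\theta))$, uniformly in $\theta\in\Theta$.
- **(F2)** Extend $d_a(\cdot,y)$ to $\mathbb R$ as the Cramér transform, which is convex. The average $\bar Y$ of $n$ outcomes with mean $y$ satisfies $\mathbb P(n\,d_a(\bar Y,y)\ge z)\le2e^{-z}$.

Let $\mathcal P(\Delta,\rho\Delta)$ be the set of $\mu\in\Theta^K$ with all gaps in $[\Delta,\rho\Delta]$. We consider a *known scale* and an *unknown scale*:

$$\mathcal Q^{\rm kn}_\Delta=\mathcal P(\Delta,\rho\Delta),\qquad \mathcal Q^{\rm un}_\Delta=\bigcup_{0<\Delta'\le\Delta}\mathcal P(\Delta',\rho\Delta').$$

Statements without a superscript apply to both.

Fix $M\ge2$. Throughout, $1\le\rho\le M$ and $\sigma_a(\theta)\le M\sigma_b(\theta)$ for all $a,b$ and $\theta\in\Theta$. We assume $K\ge K_0(M)$, and **constants in $O(\cdot)$ depend only on $M$**. Define

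$$S(\theta)=\sum_a\sigma_a^2(\theta),\qquad p_a(\theta)=\frac{\sigma_a^2(\theta)}{S(\theta)},\qquad \Lambda=\min_{\theta\in\Theta}\sum_ap_a(\theta)^{3/2},$$

$$\beta=\sqrt{\rho-1}+K^{-1/6},\qquad \varepsilon=\beta K^{-1/2}.$$

Then $p_a\le M^2/K$ and $K^{-1/2}\le\Lambda\le MK^{-1/2}$. Also $(\rho-1)K^{-1/2}+K^{-1}=O(\varepsilon)$.

### 2.2 Algorithm Class

We allow every algorithm, including randomized and inconsistent ones, and it may depend on the class.

**Definition 2.1 (Local price).**

$$\kappa(\rho)=\limsup_{\Delta\to0}\ \inf_\pi\ \sup_{\mu\in\mathcal Q_\Delta}\frac{\Gamma(\mu)}{E_\pi(\mu)}.$$

### 2.3 Worst-case Lower Bound

Let $k(u,v)=4uv/(u+v)^2$. For $r\ge1$, define the capacity

$$C(r)=\Big(\min_\nu\iint k(u,v)\,\nu(du)\,\nu(dv)\Big)^{-1},$$

where $\nu$ ranges over probability measures on $[1,r]$. Quantities of this type are also called maximum diversities (Leinster and Meckes, 2016). Clearly $C$ is nondecreasing and $C(1)=1$.

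**Proposition 2.2.** For all $r\ge1$, we have $|C(r)-1-\frac14\log r|\le0.19$. If $\chi:=(r+1)^2/(4r)$ is at most $3+2\sqrt2$, then $C(r)=2\chi/(\chi+1)$.

The relevant values of $r$ are

$$r^{\rm kn}=\rho,\qquad r^{\rm un}=\big(\sqrt\rho+\sqrt{\rho-1}\big)^2 .$$

The second solves $(r+1)^2/(4r)=\rho$.

**Theorem 2.3 (Lower bound).** $\kappa(\rho)\ge C(r)-2\Lambda-O(\varepsilon)$. The same holds with $\liminf$ in Definition 2.1.

## 3. The Envelope Algorithm

Suppose that the best mean is $\delta$ and the other means are $x_a$. With many arms, the oracle samples arm $a$ nearly in proportion to $\sigma_a^2/(\delta-x_a)^2$. The GNA's proportions among suboptimal arms correspond to $\delta=\infty$.

We use the upper envelope of these allocations over a range of $\delta$. This is Shtarkov's (1987) construction from universal coding. It is also close to the allocation of Komiyama et al. (2025), who use one reflected value of $\delta$ for each arm. We finish with a playoff among screened arms, a classical device in ranking and selection (Nelson et al., 2001).

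### 3.1 Allocation Rule

The constants $c_1,c_2,c_3$ depend only on $M$ and are chosen in Appendix D. Set

$$B=C(r)-2\Lambda+c_3\varepsilon,\qquad m=\lceil\beta\sqrt K\rceil,\qquad T'=T-\lceil T/K\rceil-3K.$$

**Stage 0 (variances).** Draw arm 1 $\lceil T/K\rceil$ times, and let $\hat\theta$ be the projection of the average onto $\Theta$. Put

$$p_a=p_a(\hat\theta),\qquad \bar p=\max_ap_a,\qquad g_a=1-2\sqrt{p_a},\qquad t_0=\rho^{-2}\min_ag_a.$$

From now on, a *batch of effort $t$* on arm $a$ means $\lceil T'p_at/B\rceil$ fresh draws.

**Stage 1 (pilot).** Give every arm a batch of effort $t_0$, and call its average $x_a$. Let $L_1$ contain the $m$ arms with the largest $x_a$, and let $A=[K]\setminus L_1$. For $a\in A$ and $\delta>\max_Ax_b$, define

$$n_a(\delta;x)=\frac{(\delta-x_a)^{-2}}{\sum_{b\in A}p_b(\delta-x_b)^{-2}}.$$

**Stage 2 (envelope).** For unknown scale, put $\delta_+=\infty$. For known scale, let $\delta_+$ be the largest $\delta$ such that

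$$\sum_{b\in A}p_b(\delta-\rho\Delta-x_b)_+\le c_1\varepsilon\Delta.$$

For real $z$ with $\max_Ax_b<z\le\delta_+$, put

$$t_a(z)=\varepsilon+\max\Big\{t_0,\ (1+c_2\varepsilon)\,g_a\sup_{z\le\delta\le\delta_+}n_a(\delta;x)\Big\}.$$

Call $z$ *affordable* if

$$\sum_{a\in A}p_at_a(z)\le B-5\rho^2m\bar p.\tag{1}$$

Let $t_a$ be the supremum of $t_a(z)$ over affordable $z$, or $t_0+\varepsilon$ if there is none. Give each $a\in A$ a batch of effort $s_a=t_a-t_0$, and call its average $y_a$.

### 3.2 Estimation Rule

Let $L_2$ contain the $m$ arms of $A$ with the largest standardized improvement

$$Z_a=\frac{y_a-x_a}{\sqrt{1/s_a+1/t_0}}.$$

**Stage 3 (playoff).** Give each arm in $L_1\cup L_2$ a batch of effort $2\rho^2$. Return the arm with the largest average in this batch. Ties are broken by index, and unused budget is discarded.

The design is feasible. Every $t_a(z)$ is nonincreasing in $z$, so the suprema $t_a$ also satisfy (1). The default efforts satisfy (1) for large $c_3$, because $t_0\le1-2\Lambda$ and $m\bar p=O(\varepsilon)$. The reserve $5\rho^2m\bar p$ pays for the pilot on $L_1$ and for the playoff. Rounding costs at most $3K$ draws.

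For unknown scale, the algorithm does not depend on $\Delta$. In both versions it is consistent on every instance, since with probability tending to one the best arm enters $L_1$ and wins the playoff.

## 4. Worst-case Upper Bound and Local Minimax Optimality

### 4.1 Worst-case Upper Bound

The first lemma bounds the mass of an envelope, whatever the number of arms and their weights.

**Lemma 4.1 (Envelope inequality).** Let $x_-\le x_+<\delta_-\le\delta_+$ be real numbers with

$$\frac{(\delta_+-x_+)(\delta_--x_-)}{(\delta_+-x_-)(\delta_--x_+)}\le\frac{(r+1)^2}{4r}.\tag{2}$$

For any finite family of $p_a>0$, $x_a\in[x_-,x_+]$ and $\delta_a\in[\delta_-,\delta_+]$, the numbers

$$q_a=\frac{p_a(\delta_a-x_a)^{-2}}{\sum_bp_b(\delta_a-x_b)^{-2}}\tag{3}$$

satisfy $\sum_aq_a\le C(r)$.

The second lemma is deterministic. For weights $p=p(\theta)$, define

$$R(\mu)=\max_w\min_{b\ne a^\star}\frac{\Delta_b^2}{p_{a^\star}/w_{a^\star}+p_b/w_b}.$$

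By (F1), when all means approach $\theta$,

$$\Gamma(\mu)=(1+o(1))\,\frac{R(\mu)}{2S(\theta)}\tag{4}$$

uniformly. Let $J$ be the sum, over all batches of Stages 1–3, of the effort times the squared deviation of the batch average from its true mean.

**Lemma 4.2.** Let $\mu\in\mathcal Q_\Delta$, and compute $R(\mu)$ with $p=p(\hat\theta)$. If $J<R(\mu)$, the envelope algorithm returns $a^\star$.

**Theorem 4.3 (Upper bound).** The envelope algorithm satisfies

$$\limsup_{\Delta\to0}\sup_{\mu\in\mathcal Q_\Delta}\frac{\Gamma(\mu)}{E_\pi(\mu)}\le C(r)-2\Lambda+O(\varepsilon).$$

### 4.2 Local Minimax Optimality

Theorems 2.3 and 4.3 give the main result.

**Theorem 4.4.** For both known and unknown scale,

$$\kappa(\rho)=C(r)-2\Lambda+O\Big(\sqrt{\tfrac{\rho-1}{K}}+K^{-2/3}\Big).$$

Thus $\kappa(\rho)\to C(r)$ as $K\to\infty$, whatever the variance functions. By Proposition 2.2,

$$C(r^{\rm un})=1+\frac{\rho-1}{\rho+1}\quad(\rho\le3+2\sqrt2),\qquad C(r^{\rm kn})=1+\frac{(\rho-1)^2}{\rho^2+6\rho+1}\quad(\rho\le21).\tag{5}$$

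**Corollary 4.5 (Critical gap ratio).** Let $\rho_*=\sup\{\rho\ge1:\kappa(\rho)\le1\}$. As $K\to\infty$,

$$\rho_*^{\rm un}=1+(4+o(1))\Lambda,\qquad \rho_*^{\rm kn}=1+(4+o(1))\sqrt\Lambda.$$

*Proof.* For fixed $c>0$, Theorem 4.4 and (5) give

$$\kappa^{\rm un}(1+c\Lambda)=1+\big(\tfrac c2-2+o(1)\big)\Lambda,\qquad \kappa^{\rm kn}(1+c\sqrt\Lambda)=1+\big(\tfrac{c^2}8-2+o(1)\big)\Lambda.$$

Both coefficients change sign at $c=4$, and $\kappa$ is nondecreasing in $\rho$. ∎

For $c<4$ and large $K$, the envelope algorithm therefore strictly beats the oracle on every instance of the class with small enough gaps. For $c>4$, no algorithm matches the oracle on all of them.

For comparison, the GNA gives each suboptimal arm $b$ the proportion

$$w_b^{\rm GNA}=\frac{\sigma_b^2}{\sigma_{a^\star}\sqrt{S'}+S'},\qquad S'=\sum_{c\ne a^\star}\sigma_c^2,$$

with variances evaluated at the true means.

**Proposition 4.6.** Let $\rho>1$. Let $\pi$ be a consistent algorithm whose expected sampling proportions converge to $w^{\rm GNA}$ on every instance. As $\Delta\to0$, the lower limit of its price on $\mathcal P(\Delta,\rho\Delta)$ is at least $\rho^2-O(K^{-1/2})$.

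### 4.3 Intuitive Explanation

With many arms, an error typically occurs because the best arm behaves like an ordinary one. The data then reveal the other means, but not the level $\delta$ of the hidden best arm.

A low level calls for extra samples on the upper arms. A high level calls for a flatter allocation. The experimenter must cover all levels at once, and in the worst case this costs $C(r)$. Knowing the scale shortens the range of possible levels, so that the cost near $\rho=1$ is quadratic in $\rho-1$ instead of linear.

Adaptivity also saves something. Estimating the best arm $a$ with fixed proportions raises the oracle's cost by a fraction of about $2\sqrt{p_a}$, and a playoff avoids most of this. Averaging with weights $p_a$ gives the saving $2\Lambda$. The critical ratio is where cost and saving balance.

## 5. BAI with Bernoulli Bandits

For Bernoulli arms with $\Theta\subset(0,1)$, and for any other common family, $p_a=1/K$ and $\Lambda=K^{-1/2}$. Stage 0 is then unnecessary. The critical ratios are $1+(4+o(1))K^{-1/2}$ for unknown scale and $1+(4+o(1))K^{-1/4}$ for known scale. The table shows limiting prices as $K\to\infty$.

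| Gap ratio $\rho$ | Optimal, known scale | Optimal, unknown scale | Following the GNA |
|---|---|---|---|
| $3/2$ | $50/49$ | $6/5$ | at least $9/4$ |
| $2$ | $18/17$ | $4/3$ | at least $4$ |
| $5$ | $9/7$ | $5/3$ | at least $25$ |

## 6. Conclusion

In the small-gap regime with many arms, the gap ratio determines how closely the oracle can be approached. A bounded ratio replaces the factor $\log K$ by a capacity. Matching the oracle outright requires a ratio that tends to one at the rates of Corollary 4.5.

These results are asymptotic in $K$. They do not give the exact price for a fixed small number of arms, and the tuning constants have not been optimized. The transition to the $\log K$ regime, where $\rho$ grows with $K$, remains open.

## Appendix A. Proof of Proposition 2.2

Substitute $u=e^{2z}$. The kernel becomes $\operatorname{sech}^2(z-z')$ on $[0,\ell]$, where $\ell=\frac12\log r$. Its Fourier transform $\pi\omega/\sinh(\pi\omega/2)$ is positive, so the energy $I(\tau)=\iint\operatorname{sech}^2(z-z')\,d\tau\,d\tau$ is a positive semidefinite form.

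Suppose a measure $\tau$ has potential $\int\operatorname{sech}^2(z-z')\,\tau(dz')\ge1$ on $[0,\ell]$. Then Cauchy–Schwarz gives $1\le I(\nu)I(\tau)$ for every probability measure $\nu$. Testing the definition of $C$ with $\tau$ divided by its mass $|\tau|$ gives a bound in the other direction. Hence

$$|\tau|^2/I(\tau)\le C(r)\le I(\tau).\tag{6}$$

First let $\tau$ be half of Lebesgue measure on $[0,\ell]$, plus atoms of mass $\frac12$ at both ends. Then $|\tau|=1+\frac14\log r$. The potential is $1+f(z)+f(\ell-z)$, where $f(z)=\frac12\tanh z\,(1-\tanh z)\ge0$. With $t=\tanh\ell$,

$$I(\tau)-|\tau|=\int_0^\ell f+f(\ell)=t-\tfrac12t^2-\tfrac12\log(1+t).$$

This is largest at $t=1/\sqrt2$, where it is below $0.19$. The first claim follows from (6).

Next put $c=\cosh\ell=\sqrt\chi$ and $v=\cosh(\ell-2z)\in[1,c]$. Then

$$\operatorname{sech}^2z+\operatorname{sech}^2(\ell-z)=\frac{4(1+cv)}{(c+v)^2}.$$

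The derivative in $v$ has the sign of $c^2-2-cv$, so the minimum is at an endpoint. The endpoint values are $4/(1+c)$ and $1+c^{-2}$. The second is at most the first when $(c-1)(c^2-2c-1)\le0$, that is, when $\chi\le3+2\sqrt2$.

In that case, let $\tau$ have atoms of mass $\chi/(\chi+1)$ at both ends. Its potential is at least one, and both sides of (6) equal $2\chi/(\chi+1)$. ∎

## Appendix B. Proofs of Theorem 2.3 and Proposition 4.6

Here and in Appendix E, $o(1)$ refers to $\Delta\to0$ with $K$, $\rho$ and the families fixed.

### B.1 The Oracle with Many Arms

**Lemma B.1.** Let $\mu$ have best arm $a$ and gap ratio at most $\rho$. Put $h(\mu)=\sum_{b\ne a}p_b\Delta_b^{-2}$ and $g_a=1-2\sqrt{p_a}$. Then

$$R(\mu)\le\Delta_{\max}^2,\qquad R(\mu)h(\mu)=g_a+O(\varepsilon).$$

*Proof.* By homogeneity, $1/R$ is the least total mass of a vector $w$ satisfying $p_a/w_a+p_b/w_b\le\Delta_b^2$ for all $b\ne a$. Setting $v=p_a/w_a$ gives

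$$\frac1R=\min_{0<v<\Delta_{\min}^2}\Big\{\frac{p_a}v+\sum_{b\ne a}\frac{p_b\Delta_b^{-2}}{1-v/\Delta_b^2}\Big\}.$$

Replace $\Delta_b$ in the last denominator by $\Delta_{\max}$ or by $\Delta_{\min}$, and minimize. This yields

$$\sqrt h+\frac{\sqrt{p_a}}{\Delta_{\max}}\le R^{-1/2}\le\sqrt h+\frac{\sqrt{p_a}}{\Delta_{\min}}.$$

The first claim follows from $\sqrt h\ge\sqrt{1-p_a}/\Delta_{\max}$. For the second, both $\sqrt h\,\Delta_{\min}$ and $\sqrt h\,\Delta_{\max}$ lie in $[\sqrt{1-p_a}/\rho,\ \rho]$. Hence $(Rh)^{-1/2}=1+\sqrt{p_a}+O(\varepsilon)$, and $p_a=O(\varepsilon)$. ∎

### B.2 Change of Measure

Let $\mu$ have best arm $a$, and let $\mu^0$ differ from $\mu$ only in coordinate $a$. Let $N_a$ be the number of draws of arm $a$. Lemma 1 of Kaufmann et al. (2016) states that $\mathbb E_{\mu^0}[N_a]\,d_a(\mu_a^0,\mu_a)$ is at least the binary relative entropy between the probabilities of any event under $\mu^0$ and $\mu$. Therefore

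$$\mathbb E_{\mu^0}[N_a]\,d_a(\mu^0_a,\mu_a)\ge\mathbb P_{\mu^0}(\hat a_T\ne a)\log\frac1{\mathbb P_\mu(\hat a_T\ne a)}-\log2.\tag{7}$$

### B.3 Proof of Theorem 2.3

We raise one arm at a time, following Carpentier and Locatelli (2016) and Degenne (2023). The new ingredient is the choice of means and levels.

Fix an interior point $\theta$ with $\sum_ap_a(\theta)^{3/2}\le\Lambda+1/K$, and write $p=p(\theta)$. For unknown scale we may assume $\rho>1$, since the case $\rho=1$ follows from $\mathcal Q^{\rm kn}_\Delta\subset\mathcal Q^{\rm un}_\Delta$.

**Means and levels.** Take numbers $u_a\in[1,r]$, chosen below.

- For known scale, set $x_a=-u_a/2$, $\delta_a=u_a/2$ and $\omega(u)=1/u$. Then $\delta_a-x_b\in[1,\rho]$ for all $a,b$.
- For unknown scale, require $u_a<r$. Set $x_a=1/(r+u_a)$, $\delta_a=1/(r-u_a)$ and $\omega(u)=(r+u)^2/u$. Then
$$\delta_a-x_b=\frac{u_a+u_b}{(r-u_a)(r+u_b)}.$$
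This increases with $u_b$. For fixed $a$, the ratio of its extreme values is at most
$$\frac{(u_a+r)(r+1)}{2r(u_a+1)}\le\frac{(r+1)^2}{4r}=\rho.$$

Define $q_a$ by (3). In both cases $\rho^{-2}p_a\le q_a\le\rho^2p_a$. With $\tilde p_a=p_a\omega(u_a)$, substitution and Cauchy–Schwarz give

$$\sum_aq_a=\sum_a\frac{\tilde p_a}{\sum_b\tilde p_bk(u_a,u_b)}\ge\frac{(\sum_a\tilde p_a)^2}{\sum_{a,b}\tilde p_a\tilde p_bk(u_a,u_b)}.\tag{8}$$

Let $\nu$ attain $C(r)$, and let $F$ be the probability measure proportional to $\nu(du)/\omega(u)$. Take $u_a$ to be the quantile of $F$ at $p_1+\dots+p_a$.

The measure with mass $p_a$ at $u_a$ has a distribution function within $\max_ap_a=O(1/K)$ of that of $F$. On $[1,r]$, the functions $\omega$ and $k$ are Lipschitz and bounded away from zero and infinity, with constants depending only on $M$. So the right side of (8) is $C(r)-O(1/K)$. By continuity this remains true if any $u_a=r$ is moved slightly below $r$.

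**Instances.** Let $\mu^0_b=\theta+\lambda x_b$. Let $\mu^a$ be $\mu^0$ with coordinate $a$ replaced by $\theta+\lambda\delta_a$. For known scale take $\lambda=\Delta$. For unknown scale take $\lambda=\Delta/\max_{a,b}(\delta_a-x_b)$. For small $\Delta$, each $\mu^a$ lies in $\mathcal Q_\Delta$ and has best arm $a$.

We have $h(\mu^a)\le\lambda^{-2}\sum_bp_b(\delta_a-x_b)^{-2}$. So (F1), (4) and Lemma B.1 give

$$\frac{\Gamma(\mu^a)}{d_a(\mu^0_a,\mu^a_a)}=(1+o(1))\frac{p_aR(\mu^a)}{\lambda^2(\delta_a-x_a)^2}\ge\big(g_a-O(\varepsilon)-o(1)\big)q_a.$$

Suppose $\pi$ has finite price $P$ on $\mathcal Q_\Delta$. Choose a subsequence of budgets along which $\mathbb E_{\mu^0}[N_a]/T\to w_a$ and $\mathbb P_{\mu^0}(\hat a_T=a)\to\alpha_a$ for all $a$. By (7),

$$Pw_a\ge(1-\alpha_a)\big(g_a-O(\varepsilon)-o(1)\big)q_a.$$

Sum over $a$, using $\sum w_a=\sum\alpha_a=1$:

$$P\ge\sum_aq_a-2\sum_a\sqrt{p_a}\,q_a-\max_aq_a-O(\varepsilon)-o(1).$$

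Finally, $\sum_a\sqrt{p_a}\,q_a\le\rho^2(\Lambda+1/K)=\Lambda+O(\varepsilon)$ and $\max_aq_a=O(1/K)$. The $o(1)$ term does not depend on $\pi$, so the theorem follows. ∎

### B.4 Proof of Proposition 4.6

Fix an interior $\theta$ and take $\mu=(\theta,\ \theta-\Delta,\ \theta-\rho\Delta,\dots,\theta-\rho\Delta)$. Obtain $\mu^0$ by lowering the first mean to $\theta-(1+1/K)\Delta$.

Under $\mu^0$, arm 2 is best, and $w_1^{\rm GNA}\le(1+o(1))\,p_1/(1-p_2)$. Consistency and (7) give

$$E_\pi(\mu)\le\big(1+O(1/K)+o(1)\big)\frac{\Delta^2}{2S(\theta)}.$$

Since $\Delta^2h(\mu)=\rho^{-2}+O(1/K)$, Lemma B.1 gives $R(\mu)=(\rho^2+O(K^{-1/2}))\Delta^2$. Now apply (4). ∎

## Appendix C. Proof of Lemma 4.1

If $x_-=x_+$ or $\delta_-=\delta_+$, then $\sum_aq_a=1\le C(r)$. So assume both intervals are nondegenerate.

**Symmetrization.** We use geometric symmetrization of a nonnegative matrix, as in Schwenk (1986). Put

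$$P_{ab}=\frac{p_b(\delta_a-x_b)^{-2}}{\sum_cp_c(\delta_a-x_c)^{-2}},\qquad X_{ab}=\frac{(\delta_a-x_a)(\delta_b-x_b)}{(\delta_a-x_b)(\delta_b-x_a)}.$$

The rows of $P$ sum to one, and $P_{ab}P_{ba}=q_aq_bX_{ab}^2$. By the arithmetic–geometric mean inequality,

$$\sum_aq_a=\frac12\sum_{a,b}(q_aP_{ab}+q_bP_{ba})\ge\sum_{a,b}q_aq_bX_{ab}.\tag{9}$$

**Reduction to one dimension.** The left side of (2) exceeds one, so it equals $(r'+1)^2/(4r')$ for some $r'\in(1,r]$. Because the cross-ratios agree, a real Möbius map sends $(x_-,x_+,\delta_-,\delta_+)$ to $(-r',-1,1,r')$.

This map is a homeomorphism of the projective line, so it preserves the arcs between consecutive points. It therefore sends $x_a$ to $-u_a$ and $\delta_a$ to $v_a$, with $u_a,v_a\in[1,r']$. It also preserves each cross-ratio $X_{ab}$. With $\gamma_a=\sqrt{u_av_a}\in[1,r]$, we get

$$\frac1{X_{ab}}=\frac{(v_a+u_b)(v_b+u_a)}{(v_a+u_a)(v_b+u_b)}=1+\frac{\gamma_a^2+\gamma_b^2-u_av_b-u_bv_a}{(u_a+v_a)(u_b+v_b)}\le1+\frac{(\gamma_a-\gamma_b)^2}{4\gamma_a\gamma_b}.$$

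The last step uses $u_av_b+u_bv_a\ge2\gamma_a\gamma_b$ and $u_a+v_a\ge2\gamma_a$.

Thus $X_{ab}\ge k(\gamma_a,\gamma_b)$. By (9) and the definition of $C$, we obtain $\sum_aq_a\ge(\sum_aq_a)^2/C(r)$. ∎

## Appendix D. Proof of Lemma 4.2

Write $\star$ for the best arm. Given $p$, Stages 1–3 are unchanged by a common translation and positive rescaling of the data, with $\Delta$ rescaled too when it is known. So we may assume $\mu_\star=0$ and $\mu_b\in[-\rho,-1]$ for $b\ne\star$, with $\Delta=1$ for known scale. By Lemma B.1, $J<R\le\rho^2$.

We choose $c_1$, $c_2$, $c_3$ and $K_0$ in this order. The implied constants below do not depend on $c_2$ or $c_3$. Since $\varepsilon/\beta^2\le K^{-1/3}$, we can take $K_0$ so large that $c_2\varepsilon\le\min(1,\beta^2)$. The definitions also give

$$m\ge K^{1/3},\qquad \frac1m\le\beta^2,\qquad \frac{\beta^2}m\le\varepsilon,\qquad m\bar p=O(\varepsilon),\qquad 1\le\frac1{t_0}\le1+O(\beta^2).$$

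If $\star$ enters the playoff and loses, two batch deviations differ by at least one. That contributes at least $2\rho^2\cdot\frac12\ge R$ to $J$, which is impossible. It therefore suffices to assume $\star\in A$ and prove $\star\in L_2$.

**Step 1: the pilot is accurate.** Let $\xi_b=x_b-\mu_b$ and $\zeta=(1+\max_Ax_b)_+$. We have

$$\sum_b\xi_b^2\le\rho^2/t_0=1+O(\beta^2).$$

Every $b\in L_1$ is suboptimal and has $x_b\ge\max_Ax$, so $|\xi_b|\ge\zeta$. Hence $m\zeta^2=O(1)$, and $\zeta\le\frac12$ for large $K$. Also $|\xi_\star|\ge1-\zeta$. Therefore

$$(1-\zeta)^2+m\zeta^2+\sum_{b\in A\setminus\{\star\}}\xi_b^2\le1+O(\beta^2).$$

Using $2\zeta\le m\zeta^2/2+2/m$, we find that $m\zeta^2$ and the last sum are both $O(\beta^2)$. Cauchy–Schwarz and $\sum_bp_b^2\le\bar p$ now give

$$\zeta=O(\beta^2),\qquad \sum_{b\in A\setminus\{\star\}}p_b|\xi_b|=O(\varepsilon).\tag{10}$$

All $x_b$ with $b\in A$ are $O(1)$ and at most $-\frac12$. Since $p_\star=O(\varepsilon)$, we can choose $c_1$ so that

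$$\sum_{b\in A}p_b\operatorname{dist}\big(x_b,[-\rho,-1]\big)\le c_1\varepsilon.\tag{11}$$

**Step 2: the level $z=0$ is affordable.** By (11), $\delta_+\ge0$. Put $x_-=-\rho$ for unknown scale and $x_-=\min(\delta_+-\rho,-1)$ for known scale. Let $x'_b$ be the projection of $x_b$ onto $[x_-,-1]\subset[-\rho,-1]$. By (11) and the definition of $\delta_+$,

$$\sum_{b\in A}p_b|x_b-x_b'|\le2c_1\varepsilon.$$

For large $K$ we have $\sum_Ap_b\ge\frac12$. So, uniformly in $\delta\ge0$,

$$\rho^{-2}\le n_a(\delta;x')\le2\rho^2,\qquad \frac{(\delta-x_b')^2}{(\delta-x_b)^2}=1+O(|x_b-x_b'|).$$

The denominators of $n_a(\delta;x)$ and $n_a(\delta;x')$ thus differ by a factor $1+O(\varepsilon)$. Consequently

$$n_a(\delta;x)\le n_a(\delta;x')+O(\varepsilon+|x_a-x_a'|).$$

Let $n'_a=\sup_{0\le\delta\le\delta_+}n_a(\delta;x')$. Since $g_an_a'\ge t_0$,

$$\sum_{a\in A}p_at_a(0)\le\sum_{a\in A}p_an_a'-2\sum_{a\in A}p_a^{3/2}n_a'+O\big((1+c_2)\varepsilon\big).\tag{12}$$

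Apply Lemma 4.1 to $x'$, with $x_+=-1$ and $\delta_-=0$. The left side of (2) is $(\delta_++1)(-x_-)/(\delta_+-x_-)$.

- For unknown scale, replace $\delta_+$ by any finite positive number. The expression is at most $\rho=(r+1)^2/(4r)$.
- For known scale, it equals one if $x_-=-1$. Otherwise the denominator is $\rho$ and the two factors in the numerator sum to $\rho+1$. So it is at most $(\rho+1)^2/(4\rho)$.

Taking suprema over the $\delta_a$ in the lemma gives $\sum_Ap_an_a'\le C(r)$. Moreover,

$$\sum_{a\in A}p_a^{3/2}n_a'\ge\rho^{-2}\big(\Lambda-m\bar p^{3/2}\big)=\Lambda-O(\varepsilon).$$

By (12), the level $z=0$ satisfies (1) once $c_3$ is large compared with $c_2$.

**Step 3: the best arm receives enough effort.** Let $D=-x_\star\ge1-\zeta$. By (10),

$$\sum_{b\in A}p_bx_b^{-2}\le h(\mu)+O(\varepsilon),$$

and $h(\mu)\ge1/(2\rho^2)$. Step 2 and Lemma B.1 give

$$t_\star\ge(1+c_2\varepsilon)\,g_\star n_\star(0;x)\ge(1+c_2\varepsilon)(1-O(\varepsilon))\frac R{D^2}.$$

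For large $c_2$, this implies

$$t_\star\ge\underline t:=\Big(1+\frac{c_2\varepsilon}2\Big)\frac R{D^2}.$$

Put $s=\underline t-t_0$. We have $s>0$, because $t_0D^2\le J<R$. We also have $s=O(\beta^2)$, because $R/D^2\le\rho^2/(1-\zeta)^2=1+O(\beta^2)$.

**Step 4: the best arm enters $L_2$.** Suppose it does not. Let $J'$ be the contribution to $J$ of the arms in $L_2$ during Stages 1 and 2. By Cauchy–Schwarz,

$$Z_b^2\le t_0(x_b-\mu_b)^2+s_b(y_b-\mu_b)^2.$$

Hence $Z_\star\le\min_{b\in L_2}Z_b\le\sqrt{J'/m}$, and

$$D=-y_\star+(y_\star-x_\star)\le|y_\star|+\sqrt{\Big(\frac1{s_\star}+\frac1{t_0}\Big)\frac{J'}m}.$$

Apply Cauchy–Schwarz again, and then use $s_\star\ge s$:

$$D^2\le(s_\star y_\star^2+J')\Big(\frac1{s_\star}+\frac1m\Big(\frac1{s_\star}+\frac1{t_0}\Big)\Big)\le\frac{s_\star y_\star^2+J'}s\Big(1+\frac{\underline t}{mt_0}\Big).$$

Therefore

$$J\ge t_0D^2+s_\star y_\star^2+J'\ge D^2\Big(t_0+s-\frac{s\,\underline t}{mt_0}\Big)=\Big(1+\frac{c_2\varepsilon}2\Big)\Big(1-\frac s{mt_0}\Big)R.$$

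Since $s/(mt_0)=O(\beta^2/m)=O(\varepsilon)$, the right side is at least $R$ for large $c_2$. This contradicts $J<R$. ∎

## Appendix E. Proof of Theorem 4.3

There are at most $3K+1$ batches, counting Stage 0. For a batch of size $N$ and average $\bar Y$ on arm $a$, consider $N d_a(\bar Y,\mu_a)$. Let $G$ be the sum of these terms.

The arm and size of each batch are fixed before it is drawn. So (F2) and successive conditioning give

$$\mathbb E_\mu e^{\lambda G}\le\Big(\frac2{1-\lambda}\Big)^{3K+1}\qquad(0<\lambda<1).$$

Hence the event $\{G\ge T\gamma\}$ has exponent at least $\gamma$, for every $\gamma>0$.

Fix $\eta\in(0,1)$ and $\mu\in\mathcal Q_\Delta$, and take

$$\gamma=(1-\eta)(1-1/K)\,\Gamma(\mu)/B.$$

Suppose $G<T\gamma$. For large $T$, every batch has at least $cT$ draws, where $c>0$ does not depend on $\Delta$ or the data. This uses $s_a\ge\varepsilon$. Also $\gamma\to0$ uniformly as $\Delta\to0$.

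By (F1) and convexity, every batch average is then within $o(1)$ of its mean. It follows that all means and all batch averages are within $o(1)$ of $\hat\theta$. Applying (F1) and (4) at $\hat\theta$ gives, uniformly,

$$G\ge(1-o(1))\frac{T'J}{2S(\hat\theta)B},\qquad \Gamma(\mu)=(1+o(1))\frac{R(\mu)}{2S(\hat\theta)}.$$

Since $T'/T\to1-1/K$, we get $J<R(\mu)$ for all small $\Delta$ and large $T$. By Lemma 4.2, the algorithm is then correct.

Thus $E_\pi(\mu)\ge\gamma$ throughout $\mathcal Q_\Delta$ for small $\Delta$. Letting $\eta\to0$ bounds the limiting price by

$$\frac B{1-1/K}=C(r)-2\Lambda+O(\varepsilon).\qquad∎$$
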